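# A NEARLY CUBIC LOWER BOUND FOR SEMIDEFINITE FEASIBILITY PROBLEMS WITH GEODESIC CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the search for a point in a convex body $\Gamma$ of $m\times m$ positive definite matrices when the separating oracle returns half-spaces of the Riemannian metric defined by the barrier $-\ln\det$. If $\Gamma$ lies near $I/2$ and contains a ball of radius $\epsilon$, then $O(m^2\ln(1/\epsilon))$ linear cuts suffice. For diagonal matrices, geodesic cuts are as effective as linear ones. We prove that this fails for full matrices. For every $\gamma\in(0,1)$ there is a $K$ such that, for all large $m$ and all $\epsilon\le m^{-K}$, every deterministic method needs $m^{3-\gamma}\ln(1/\epsilon)$ geodesic cuts in the worst case. The bound also holds for randomized methods if the oracle may remember earlier test points. It allows unlimited computation, and it holds even when $\Gamma$ is an order interval known to lie within distance $\epsilon^{1/K}$ of $I/2$. Curvature therefore raises the complexity of cutting planes by a power of the dimension, in arbitrarily small neighborhoods. The best known upper bound is $O(m^4\ln(1/\epsilon))$.

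**Key words.** cutting plane methods, semidefinite feasibility, geodesic convexity, oracle complexity, lower bounds

**AMS subject classifications.** 65K05, 68Q17, 90C25

## 1. Introduction.

Let $\mathcal S^m$ be the space of real symmetric $m\times m$ matrices, of dimension $\bar m=m(m+1)/2$, and let $\mathcal S^m_{++}$ be the cone of positive definite matrices. The Hessian of the barrier $-\ln\det$ is a Riemannian metric on $\mathcal S^m_{++}$ [8]. The geodesic from $X$ to $Y$ is $X(X^{-1}Y)^t$, $0\le t\le1$, and its initial velocity is $X\ln(X^{-1}Y)$ [1]. Sets and functions that are convex along these curves arise in covariance estimation and operator scaling [3, 11].

We want to find a point of such a set $\Gamma$ by means of a *geodesic separating oracle*. Given a test point $X\in\mathcal S^m_{++}$, the oracle either reports that $X\in\Gamma$ or returns a nonzero $A\in\mathcal S^m$ such that

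$$\Gamma\subset\{Y\in\mathcal S^m_{++}\mid A\bullet X\ln(X^{-1}Y)\le0\}. \tag{1.1}$$

The set on the right is a *geodesic half-space* based at $X$. It is the cut supplied by a subgradient of a violated geodesically convex constraint.

Replacing $X\ln(X^{-1}Y)$ by its linearization $Y-X$ gives the central cuts of Toh, Zhao, and Sun [12], who carried the multiple-cut analytic center method from nonnegative vectors to semidefinite matrices. For such linear cuts the number of oracle calls is understood. In dimension $d$, the optimal order at high accuracy is $d\ln(1/\epsilon)$ [4, 7, 13], where $\epsilon$ is the relative radius of a ball inside $\Gamma$. The passage from vectors to matrices merely changes $d$ from $m$ to $\bar m$.

For geodesic cuts the situation has been unclear. On diagonal matrices, (1.1) is linear in the logarithms of the entries, so the classical bound applies. A change of coordinates also removes the nonlinearity in spaces of constant curvature [3]. No such change exists on $\mathcal S^m_{++}$ for $m\ge3$. Rusciano [10] proved a centerpoint theorem for Hadamard manifolds that gives $O(d^2\ln(1/\epsilon))$ calls, which here is $O(m^4\ln(1/\epsilon))$. The lower bounds of Hamilton and Moitra [5] and of Criscitiello and Boumal [2] exploit the volume growth of large balls. For the cutting-plane game in hyperbolic space, the bound in [2] is essentially the dimension times the radius. Recently, $\mathrm{poly}(d)\ln(1/\epsilon)$ calls were shown to suffice for efficient *minimization* on bounded balls of locally symmetric spaces [14], answering a question of [3] for these spaces. These results leave open whether $O(d\ln(1/\epsilon))$ geodesic cuts suffice, at least in a small ball, where the metric is nearly Euclidean.

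We show that they do not. For each fixed $\gamma\in(0,1)$, large $m$, and $\epsilon\le m^{-K(\gamma)}$, at least $m^{3-\gamma}\ln(1/\epsilon)$ calls are necessary (Theorem 4.4). In terms of the dimension this is $d^{3/2-o(1)}\ln(1/\epsilon)$. The hard sets are order intervals, so they are convex in the ordinary sense as well. They lie in a ball whose radius tends to zero with $\epsilon$. We know of no earlier lower bound for this problem that is superlinear in the dimension. It follows that localization sets have no Grünbaum-type inequality with a dimension-free constant, however small they are (Corollary 4.5).

The result has three limits. It does not determine the exponent, which lies between 3 and 4. It concerns separating oracles and says nothing about minimization with function values. For randomized methods, it uses an oracle whose answers depend on the earlier test points.

The idea of the proof is as follows. A secret pair of indices can be stored in a few rows and columns of $Y$. It shows up in $\ln(X^{-1}Y)$ as an outer product, which ranges over nearly $m^2$ linearly independent matrices. As in the usual simplex example for Helly's theorem, the oracle can then give up only one candidate per cut. There is room for nearly $m$ such secrets, but they must be exposed one at a time. We put each behind a *gate* that the oracle can keep closed by cheap cuts and later force open. The construction is made with triangular matrices. A graded rescaling, in the spirit of group contractions [6], then embeds it in $\mathcal S^m_{++}$ at many successive scales.

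We use the following notation. For matrices of equal size, $A\bullet B=\mathrm{Tr}(A^TB)$. The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|$. If every matrix $M_t=(1-t)X+tY$, $0\le t\le1$, is invertible, we put

$$\Lambda(X,Y):=\int_0^1M_t^{-1}(Y-X)\,dt=\ln(X^{-1}Y).$$

For invertible $P$ and $Q$,

$$\Lambda(PXQ,PYQ)=Q^{-1}\Lambda(X,Y)Q. \tag{1.2}$$

We call $A$ a *strict cut* at $X$ if the inequality in (1.1) is strict on $\Gamma$. This forces $A\ne0$ and $X\notin\Gamma$. Any linear functional $\mathcal L$ with $\mathcal L(\Lambda(X,Y))<0$ for all $Y\in\Gamma$ yields a strict cut, namely the matrix that represents $U\mapsto\mathcal L(X^{-1}U)$ on $\mathcal S^m$.

Our instances satisfy the following assumptions, which may be disclosed to the method.

**A1.** $\Gamma=\{Y\mid Y_-\preceq Y\preceq Y_+\}$ for some unknown $0\prec Y_-\prec Y_+$.

**A2.** $\|Y-I/2\|_F\le r$ for all $Y\in\Gamma$, where $r\le1/4$.

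**A3.** $\Gamma$ contains a Frobenius ball of radius $\epsilon$.

The functions $v^TYv$ and $v^TY^{-1}v$ are sums of exponentials along geodesics, hence geodesically convex. So a set satisfying A1 is geodesically convex, and a cut (1.1) exists at every $X\notin\Gamma$. The output of a method is counted as one of its test points.

Section 2 sets up the triangular model, and section 3 constructs cuts for it. Section 4 embeds the model in the cone and counts the oracle calls.

## 2. A triangular model problem.

We begin with a power series that will measure the effect of an open gate. Put

$$\mu_t(g,s)=t+(1-t)(g-ts),\qquad f(g,s)=\int_0^1\frac{1-g-(1-t)s}{\mu_t(g,s)}\,dt .$$

Since $f(1,0)=0$ and $\partial_gf(1,0)=-1$, there is an analytic function $g(s)$ near $0$ with

$$g(0)=1,\qquad f(g(s),s)=0. \tag{2.1}$$

Define

$$\psi(s)=\int_0^1\frac{t\,dt}{\mu_t(g(s),s)}=\sum_{D\ge0}c_Ds^D .$$

**LEMMA 2.1.** *Infinitely many of the coefficients $c_D$ are nonzero.*

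*Proof.* The numerator in $f$ equals $\partial_t\mu_t-ts$. Moreover, $\mu_0=g$ and $\mu_1=1$. Hence (2.1) says that $\ln g(s)=-s\psi(s)$.

Suppose that $\psi$ is a polynomial. Then $g=\exp(-s\psi)$ extends to a positive analytic function on $\mathbb R$. For $s\le0$ we have $\mu_t(g(s),s)>0$ on $[0,1]$, so (2.1) holds for all $s\le0$ by analytic continuation. For $s<0$, the numerator $1-g+(1-t)|s|$ must therefore change sign. This gives

$$0<-s\psi(s)<\ln(1+|s|)\qquad\text{for all }s<0 .$$

No polynomial that vanishes at $0$ has this property. □

Fix $\gamma\in(0,1)$ and an integer $D\ge30/\gamma$ with $c_D\ne0$. From now on, $C$ denotes constants depending only on $\gamma$, and $m$ is sufficiently large in terms of $\gamma$. Put $\lambda=\ln m$, $N=2D+2$, and

$$h=\lceil m^{\gamma/6}\rceil,\quad \eta=h^{-1/2},\quad w=D+1+2hD,\quad k=\Big\lfloor\frac m{2w}\Big\rfloor,\quad n=\Big\lfloor\frac m{4h^2}\Big\rfloor .$$

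Note that $h^D\ge m^5$.

We divide the indices $1,\dots,m$ into *layers*, each of which has a *level*.

- The *source* has level $0$ and the *sink* has level $N$. Each has $nh^2$ indices, and its coordinate space is identified with $\mathbb R^n\otimes\mathbb R^{h^2}$.
- There are $k$ *gates* of $w$ indices each. A gate consists of layers $V_0,U_1,V_1,\dots,U_D,V_D$, of levels $1,\dots,N-1$. Each $V_l$ is a single index, and each $U_l$ has $2h$ indices.
- The remaining indices are *idle* and have level $0$.

The *route* of a gate consists of the source, the layers of that gate, and the sink. A *block* is a pair of layers $(A,B)$ on a common route, with $A$ of lower level than $B$. Its *span* is the difference of the levels. Let $\mathcal N$ be the space of $m\times m$ matrices that vanish outside the blocks. It is a nilpotent algebra.

**DEFINITION 2.2.** *The secret of gate $j$ consists of a label $\alpha_j=(a,a')\in\{1,\dots,n\}^2$, a vector $u_j\in\{\pm1/h\}^{h^2}$, and vectors $p_{jl},r_{jl}\in\{\pm\eta\}^h$ for $l=1,\dots,D$. All labels and signs are independent and uniform. Put*

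$$b_j=\eta\,e_a\otimes u_j,\qquad b_j'=\eta\,e_{a'}\otimes u_j .$$

*The random matrix $W\in\mathcal N$ has the following nonzero blocks on the route of gate $j$:*

$$W_{\mathrm{source},V_0}=b_j,\quad W_{V_{l-1},U_l}=(p_{jl}^T,\ r_{jl}^T),\quad W_{U_l,V_l}=\begin{pmatrix}p_{jl}\\-r_{jl}\end{pmatrix},\quad W_{V_D,\mathrm{sink}}=b_j'^T .$$

The vectors $u_j,p_{jl},r_{jl}$ have unit length. Hence $\|W\|_F^2\le k(4D+2)\le m$, and

$$W_{V_{l-1},U_l}\,W_{U_l,V_l}=0 . \tag{2.2}$$

In the model problem the target is $y=I+W$, and a test point is a matrix $x=I+E$ with $E\in\mathcal N$. The Neumann series gives

$$\Lambda(x,y)=\sum_{q=1}^{N}\int_0^1\big(-(1-t)E-tW\big)^{q-1}(W-E)\,dt . \tag{2.3}$$

Thus a block of $\Lambda(x,y)$ is a sum of *terms*. Each term is a product of blocks of $E$ and $W$ along an increasing sequence of layers, with a coefficient of modulus at most $1$. The one-step term $E_{AB}$ has coefficient $-1$. At most $C$ terms run along any given route. In particular,

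$$\Lambda(x,y)_{\mathrm{source},\mathrm{sink}}=-E_{\mathrm{source},\mathrm{sink}}+\sum_{i=1}^k\Lambda^i, \tag{2.4}$$

where $\Lambda^i$ collects the terms that visit gate $i$. It depends only on $x$ and the secret of that gate.

We need one probabilistic tool.

**LEMMA 2.3.** *Let $\phi$ be a polynomial of degree at most $\delta\le D$ in independent uniform signs, and let $\|\phi\|_2=(\mathbb E\phi^2)^{1/2}$. Then $|\phi|\le C\lambda^{\delta/2}\|\phi\|_2$, except with probability at most $m^{-20}$.*

*Proof.* The hypercontractive inequality [9, Theorem 9.21] states that $(\mathbb E|\phi|^q)^{1/q}\le(q-1)^{\delta/2}\|\phi\|_2$ for $q\ge2$. Apply Markov's inequality with $q=20\lambda$. □

## 3. Cuts for the model problem.

The oracle works through the gates in order. At *stage $j$* it uses the data $\mathcal K_j$, consisting of the secrets of gates $1,\dots,j-1$ and the vectors $p_{j1},\dots,p_{jD}$. Gate $j$ is then called *open*, and the later gates are *closed*.

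We first show that a closed gate either yields a cut or contributes almost nothing to (2.4). Define $\tau_0=1$ and $\tau_s=(\lambda^2\tau_{s-1})^N$ for $s=1,\dots,N$. Each $\tau_s$ is a power of $\ln m$ whose exponent depends only on $\gamma$.

**LEMMA 3.1.** *Fix $x\in I+\mathcal N$ and a gate $i$. One of the following alternatives holds for all values of $\alpha_i$ and $u_i$, with probabilities taken over the vectors $p_{il},r_{il}$. The alternative, and the matrix in* (a), *depend only on $x$ and $i$.*

(a) *There is a $G$ with $\|G\|_F=1$ such that $G\bullet\Lambda(x,y)\le-\eta^N$, except with probability $m^{-20}$.*

(b) *For every fixed $G$, we have $|G\bullet\Lambda^i|\le\tau_N\eta^N\|G\|_F$, except with probability $m^{-20}$.*

*Proof.* We consider only blocks on the route of gate $i$. Call a block $(A,B)$ of span $s<N$ *large* if $\|E_{AB}\|_F>\tau_s\eta^s$.

Let $(A,B)$ have span $s\le N$, and suppose that no block of smaller span is large. Let $H$ be the sum of the terms from $A$ to $B$ along this route, other than $-E_{AB}$. We claim that, for every fixed $G$,

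$$|G\bullet H|\le\tfrac12\tau_s\eta^s\|G\|_F\qquad\text{except with probability }m^{-20}. \tag{3.1}$$

Consider the contribution $\mathrm{Tr}(G^TZ_1\cdots Z_q)$ of one term. If both $W_{V_{l-1},U_l}$ and $W_{U_l,V_l}$ occur among the factors, they are consecutive, and the term vanishes by (2.2). Otherwise the random factors are independent. Each is $\eta$ times a row or column of independent signs.

Every random factor is adjacent to a one-dimensional layer $V_l$. Cutting the cyclic product at these layers writes the trace as a product of independent scalars. Each scalar is a constant, or has the form $\eta\,\zeta^Tz$ or $\eta^2\zeta^TZ\zeta'$. Here $\zeta,\zeta'$ are independent sign vectors, and $z,Z$ are products of nonrandom factors, possibly including $G^T$. The $L^2$ norms of these scalars are $\eta\|z\|$ and $\eta^2\|Z\|_F$.

So the $L^2$ norm of the trace is at most $\|G\|_F$, times a factor $\eta$ for each random block, times the Frobenius norms of the other blocks. The vectors $b_i,b_i'$ have norm $\eta$. A block of $E$ of span $s'<s$ has norm at most $\tau_{s-1}\eta^{s'}$. The spans add up to $s$, and therefore

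$$\|G\bullet H\|_2\le C\tau_{s-1}^N\eta^s\|G\|_F .$$

The degree of $G\bullet H$ in the signs is at most $D$. Lemma 2.3 now gives (3.1).

If there is a large block, take one of least span $s$. Let $G$ be $E_{AB}/\|E_{AB}\|_F$ in that block and zero elsewhere. By (3.1), outside the exceptional event,

$$G\bullet\Lambda(x,y)=-\|E_{AB}\|_F+G\bullet H\le-\tfrac12\tau_s\eta^s\le-\eta^N .$$

If there is no large block, then (3.1) with $s=N$ gives (b). □

Once the vectors $p_{jl}$ may be used, the oracle can force the test point into a position where the gate transmits. With $M_t=(1-t)x+ty$, define

$$\Psi_j(x,y)=\int_0^1t\,(M_t^{-1})_{V_0,V_D}\,dt ,$$

where $V_0$ and $V_D$ are the layers of gate $j$.

**LEMMA 3.2.** *Fix $x\in I+\mathcal N$ and the vectors $p_{j1},\dots,p_{jD}$. One of the following holds. The alternative, and the matrix in* (a), *depend only on $j$ and these data.*

(a) *There is a $G$ with $\|G\|_F=1$ such that $G\bullet\Lambda(x,y)\le-\eta$, except with probability $m^{-20}$ over the vectors $r_{jl}$.*

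(b) *For all values of the $r_{jl}$, we have $|\Psi_j(x,y)-c_D|\le|c_D|/2$.*

*Proof.* A path between two indices of a gate stays in that gate. We may therefore replace all matrices by their principal submatrices on gate $j$. Order the indices as follows: first $V_0,\dots,V_D$, then the first halves of the layers $U_l$, and then their second halves. In this order,

$$y=\begin{pmatrix}I&P&R\\P'&I&0\\R'&0&I\end{pmatrix}.$$

Here $P,P'$ contain the vectors $p_{jl}$, and $R,R'$ contain the vectors $r_{jl},-r_{jl}$. We have $PP'=S$ and $RR'=-S$, where $S$ is the upper shift matrix of order $D+1$. As $S$ is nilpotent, we may substitute it into power series. Put

$$\bar x=\begin{pmatrix}g(S)+S&P&0\\P'&I&0\\0&0&I\end{pmatrix},\qquad \bar M_t=(1-t)\bar x+ty .$$

The matrix $\bar x$ is an admissible test point on this gate. It is determined by the $p_{jl}$, and $\|\bar x-I\|_F\le C$.

The Schur complement of $\bar M_t$ on the first group of indices is

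$$\Sigma_t=(1-t)(g(S)+S)+tI-S+t^2S=\mu_t(g(S),S).$$

Consequently,

$$\bar M_t^{-1}=\mathrm{diag}(0,I,I)+\begin{pmatrix}I\\-P'\\-tR'\end{pmatrix}\Sigma_t^{-1}\begin{pmatrix}I&-P&-tR\end{pmatrix}.$$

This shows first that

$$\Psi_j(\bar x,y)=\psi(S)_{V_0,V_D}=c_D. \tag{3.2}$$

Next,

$$\begin{pmatrix}I&-P&-tR\end{pmatrix}(y-\bar x)=\begin{pmatrix}I-g(S)-(1-t)S&0&R\end{pmatrix}.$$

By (2.1), the integral of $\Sigma_t^{-1}(I-g(S)-(1-t)S)$ over $[0,1]$ is zero. Hence

$$\Lambda(\bar x,y)=\begin{pmatrix}0&0&L_0R\\0&0&-P'L_0R\\R'L_1&0&-R'\psi(S)R\end{pmatrix},$$

where $L_0$ and $L_1$ are polynomials in $S$ that depend only on $D$.

Because $\psi(S)$ is upper triangular, the entries of $R'\psi(S)R$ pair $r_{jl}$ with $r_{jl'}$ only for $l<l'$. Thus, for fixed $G$ with $\|G\|_F=1$, the scalar $G\bullet\Lambda(\bar x,y)$ is a sum of at most $C$ linear or bilinear forms in independent sign vectors. Each has $L^2$ norm at most $C\eta$. By Lemma 2.3,

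$$|G\bullet\Lambda(\bar x,y)|\le C\lambda\eta\qquad\text{except with probability }m^{-20}. \tag{3.3}$$

Now call a block $(A,B)$ of span $s$ inside the gate *displaced* if $\|(x-\bar x)_{AB}\|_F>\lambda^{s+1}\eta$. Suppose that there is one, and take one of least span $s$. Let $G$ be the normalization of $(x-\bar x)_{AB}$, placed in that block.

By (2.3), $\Lambda(x,y)_{AB}+x_{AB}$ is a polynomial in the blocks of $W$ and the blocks of $x$ of span less than $s$. All of these have Frobenius norm at most $C$, since $\lambda^N\eta\le1$. Replacing $x$ by $\bar x$ changes this polynomial by at most $C\lambda^s\eta$ in Frobenius norm. Together with (3.3), this gives

$$G\bullet\Lambda(x,y)\le-\lambda^{s+1}\eta+C\lambda^s\eta+C\lambda\eta\le-\eta$$

outside the exceptional event. This is (a).

If no block is displaced, then $\|x-\bar x\|_F\le C\lambda^N\eta$. The quantity $\Psi_j$ is also a polynomial in bounded blocks. So (3.2) gives $|\Psi_j(x,y)-c_D|\le C\lambda^N\eta\le|c_D|/2$. □

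We can now answer every test point while giving up at most one of the $n^2$ possible labels of the open gate.

**THEOREM 3.3.** *There is a rule that assigns to $x\in I+\mathcal N$, a stage $j$, and the data $\mathcal K_j$ a matrix $G$ with $\|G\|_F=1$ and a label $\hat\alpha$, with the following property. For all values of $\alpha_j,\dots,\alpha_k$ with $\alpha_j\ne\hat\alpha$,*

$$G\bullet\Lambda(x,I+W)\le-m^{-N} \tag{3.4}$$

*holds with probability at least $1-m^{-10}$ over the sign vectors not contained in $\mathcal K_j$.*

*Proof.* If Lemma 3.1(a) holds for some gate $i>j$, or if Lemma 3.2(a) holds for gate $j$, we use that matrix $G$ and take $\hat\alpha=(1,1)$. So assume that alternative (b) holds for all these gates.

Let $\mathcal W$ be the span of the columns of $E$ indexed by gate $j$, restricted to the source. Let $\mathcal W'$ be the span of the rows of $E$ indexed by gate $j$, restricted to the sink. Both spaces have dimension at most $w$.

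A term of $\Lambda^j$ whose first factor comes from $E$ has its columns in $\mathcal W$. A term whose last factor comes from $E$ has its rows in $\mathcal W'$. By (2.3), the remaining terms add up to $-\Psi_j(x,y)\,b_jb_j'^T$.

For a label $\alpha=(a,a')$, take the $a$th components of the vectors in $\mathcal W$ and the $a'$th components of the vectors in $\mathcal W'$. These span a subspace of $\mathbb R^{h^2}$ of dimension at most $2w$. Let $\Pi_\alpha$ be the orthogonal projector onto its complement, and put

$$G_\alpha=-\mathrm{sign}(c_D)\,(e_ae_{a'}^T)\otimes\Pi_\alpha ,$$

placed in the source–sink block. This matrix is orthogonal to the first two kinds of terms. By Lemma 3.2(b), $\Psi_j$ has the sign of $c_D$, so

$$G_\alpha\bullet\Lambda^j=\begin{cases}\eta^2|\Psi_j|\,\|\Pi_\alpha u_j\|^2&\text{if }\alpha=\alpha_j,\\0&\text{otherwise.}\end{cases} \tag{3.5}$$

The quantity $1-\|\Pi_{\alpha_j}u_j\|^2$ is a sum of at most $2w$ squares of linear forms in $u_j$, each of $L^2$ norm $1/h$. By Lemma 2.3 it is at most $Cw\lambda/h^2\le1/2$, except with probability $2wm^{-20}$. Outside this event, the nonzero value in (3.5) is at least $\theta/4$, where $\theta=\eta^2|c_D|$.

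The numbers

$$\kappa_\alpha=G_\alpha\bullet\Big(-E_{\mathrm{source},\mathrm{sink}}+\sum_{i<j}\Lambda^i\Big)$$

are determined by $x$ and $\mathcal K_j$. We distinguish two cases.

- If $\kappa_\alpha\le-\theta/(8n^2)$ for some $\alpha$, put $\tilde G=G_\alpha$ and $\hat\alpha=\alpha$. Since $\alpha_j\ne\hat\alpha$, the terms of (2.4) other than those of the closed gates contribute exactly $\kappa_\alpha$ to $\tilde G\bullet\Lambda(x,y)$.
- Otherwise, put $\tilde G=-\sum_\alpha G_\alpha$ and $\hat\alpha=(1,1)$. The same terms contribute at most $\theta/8-\theta/4=-\theta/8$.

In both cases $0<\|\tilde G\|_F\le nh\le m$, and $\tilde G$ is independent of the secrets of the closed gates. By Lemma 3.1(b), except with probability $km^{-20}$, those gates contribute at most

$$km\,\tau_N\eta^N=km\,\tau_N\eta^2h^{-D}\le\tau_N\eta^2m^{-3}\le\frac{\theta}{16n^2}$$

in absolute value. Hence $G=\tilde G/\|\tilde G\|_F$ satisfies $G\bullet\Lambda(x,y)\le-\theta/(16n^2m)\le-m^{-N}$. The exceptional probabilities add up to less than $m^{-10}$. □

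## 4. Embedding and complexity.

We now place independent copies of the model inside $\mathcal S^m_{++}$. The following estimate controls the errors.

**LEMMA 4.1.** *Let $A,B,A',B'$ be square matrices, not necessarily symmetric, within Frobenius distance $1/10$ of $I$. Then*

$$\|\Lambda(A,B)-\Lambda(A',B')-(B-B')+(A-A')\|_F\le\tfrac12\big(\|A-A'\|_F+\|B-B'\|_F\big).$$

*Proof.* Let $M_t$ and $M_t'$ be the two segments, and put $\delta=\|A-A'\|_F+\|B-B'\|_F$. The matrix to be estimated is

$$\int_0^1\Big[(M_t^{-1}-I)(B-A-B'+A')+(M_t^{-1}-M_t'^{-1})(B'-A')\Big]dt .$$

Here $\|M_t^{-1}-I\|\le1/9$, $\|M_t^{-1}-M_t'^{-1}\|_F\le(10/9)^2\delta$, and $\|B'-A'\|\le1/5$. The total is at most $29\delta/81$. □

For $\varrho>0$, let $\Delta_\varrho$ be the diagonal matrix with entries $\varrho^{\mathrm{level}(i)}$, and write $A^{[\varrho]}=\Delta_\varrho A\Delta_\varrho^{-1}$. This operation preserves $\mathcal N$ and, by (1.2), commutes with $\Lambda$. All nonzero blocks of $W$ have span one. Therefore

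$$W^{[\varrho]}=W/\varrho,\qquad (W^T)^{[\varrho]}=\varrho W^T,\qquad \|A^{[\varrho]}\|_F\le\varrho^{-N}\|A\|_F\quad(\varrho\le1). \tag{4.1}$$

Put $\rho=m^{-4N-2}$ and $K=3N(4N+2)$. Given $0<\epsilon\le m^{-K}$, let

$$\ell=\Big\lfloor\frac{\ln(1/\epsilon)}{K\ln m}\Big\rfloor\ge1,\qquad \sigma=\rho^{2\ell N+2}.$$

For each *phase* $\nu=\ell+1,\dots,2\ell$, draw an independent copy $W_\nu$ of $W$. Define

$$F_\nu=I+\frac{\rho^\nu}{m}W_\nu,\qquad F=F_{\ell+1}\cdots F_{2\ell},\qquad \Gamma=\big\{\tfrac12FZF^T\mid Z\in\mathcal S^m,\ \|Z-I\|\le\sigma\big\}.$$

This set satisfies A1 with $Y_\pm=\frac12(1\pm\sigma)FF^T$. Since $\|F-I\|_F\le2\rho^{\ell+1}$, it lies within Frobenius distance $\rho^\ell\le\epsilon^{1/K}$ of $I/2$. Since $\|F^{-1}\|\le2$, it contains a Frobenius ball of radius $\sigma/8\ge\rho^{3N\ell}\ge\epsilon$. Thus A2 holds with $r=\epsilon^{1/K}$, and A3 holds.

**LEMMA 4.2.** *Fix a phase $\nu$ and a test point $X\in\mathcal S^m_{++}$. From $X$ and the matrices $W_{\nu'}$ with $\nu'<\nu$ alone, one can determine either*

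(a) *a strict cut at $X$, or*

(b) *a matrix $x\in I+\mathcal N$ and a map $G\mapsto A_G\in\mathcal S^m$ such that $A_G$ is a strict cut at $X$ whenever $\|G\|_F=1$ and $G\bullet\Lambda(x,I+W_\nu)\le-m^{-N}$.*

*Proof.* Let $Q=F_{\ell+1}\cdots F_{\nu-1}$. Put $X'=2Q^{-1}XQ^{-T}$, and $Y'=2Q^{-1}YQ^{-T}$ for $Y\in\Gamma$. By (1.2), it suffices to find a linear functional of $\Lambda(X',Y')$ that is negative for all $Y\in\Gamma$.

We have $Y'=F_\nu\cdots F_{2\ell}ZF_{2\ell}^T\cdots F_\nu^T$. Let $\rho^\nu\le\varrho\le1$, and apply $[\varrho]$ to each factor. By (4.1), the Frobenius distance from $I$ is then at most $\rho^{\nu'-\nu}$ for $F_{\nu'}$, at most $\rho^{\nu'}$ for $F_{\nu'}^T$, and at most $\rho$ for $Z$. For the factors other than the first, these distances add up to at most $3\rho$. Hence

$$\Big\|Y'^{[\varrho]}-I-\frac{\rho^\nu}{\varrho m}W_\nu\Big\|_F\le8\rho,\qquad\text{and so}\qquad\|Y'^{[\varrho]}-I\|_F\le\frac1{100}. \tag{4.2}$$

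Let $\omega(\varrho)=\|X'^{[\varrho]}-I\|_F$. This is a continuous function of $\varrho$.

*Case 1: $\omega(1)\ge1/10$.* Then $X'$ has a unit eigenvector $v$ whose eigenvalue $\chi$ satisfies $|\ln\chi|\ge1/(20\sqrt m)$. By (4.2) with $\varrho=1$, we have $e^{-10\rho}I\preceq Y'\preceq e^{10\rho}I$. Also,

$$v^T\Lambda(X',Y')v=v^T\ln(X'^{-1/2}Y'X'^{-1/2})v .$$

The logarithm is operator monotone, so this number is within $10\rho$ of $-\ln\chi$. Multiplying by the sign of $\ln\chi$ gives the functional required for (a).

*Case 2: $\omega(1)<1/10\le\omega(\rho^\nu)$.* Choose the largest $\varrho\in[\rho^\nu,1]$ with $\omega(\varrho)=1/10$. Put $\hat X=X'^{[\varrho]}$ and $\hat Y=Y'^{[\varrho]}$. Lemma 4.1 with $A'=B'=I$, together with (4.2), gives

$$10(\hat X-I)\bullet\Lambda(\hat X,\hat Y)\le-0.1+0.01+0.055<0 .$$

This again gives (a).

*Case 3: $\omega(1)<1/10$ and $\omega(\rho^\nu)<1/10$.* Put $\hat X=X'^{[\rho^\nu]}$, $\hat Y=Y'^{[\rho^\nu]}$, and $\tilde y=I+W_\nu/m$. By (4.2), $\|\hat Y-\tilde y\|_F\le8\rho$. Let $\tilde x-I$ be the orthogonal projection of $\hat X-I$ onto $\mathcal N$, and let $\delta=\|\hat X-\tilde x\|_F$.

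Suppose that $\delta>\sqrt\rho$. The matrix $\Lambda(\tilde x,\tilde y)$ lies in $\mathcal N$ and is thus orthogonal to $\hat X-\tilde x$. Lemma 4.1 gives

$$\delta^{-1}(\hat X-\tilde x)\bullet\Lambda(\hat X,\hat Y)\le-\delta/2+12\rho<0 ,$$

and we obtain (a).

Suppose finally that $\delta\le\sqrt\rho$. Lemma 4.1 gives $\|\Lambda(\hat X,\hat Y)-\Lambda(\tilde x,\tilde y)\|_F\le2\sqrt\rho$. Put $x=\tilde x^{[1/m]}$, and note that $\tilde y^{[1/m]}=I+W_\nu$. For $G$ as in (b), (4.1) yields

$$G\bullet\Lambda(\hat X,\hat Y)^{[1/m]}\le G\bullet\Lambda(x,I+W_\nu)+2m^N\sqrt\rho\le-m^{-N}+2m^{-N-1}<0 .$$

We let $A_G$ be the matrix given by this functional. □

We now describe the oracle. It keeps a pointer $(\nu,j)$, initially $(\ell+1,1)$. The pointer moves through the stages $j=1,\dots,k$ of each phase in turn, and it is *exhausted* after the last phase.

**The oracle, called at a test point $X$.**

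**Step 1.** If the pointer is exhausted, give a correct answer by any fixed rule.

**Step 2.** Apply Lemma 4.2 in phase $\nu$. In case (a), return the cut.

**Step 3.** In case (b), apply Theorem 3.3 to $x$ at stage $j$ of $W_\nu$, obtaining $G$ and the *guess* $\hat\alpha$. If $\hat\alpha$ is the label of gate $j$ in $W_\nu$, advance the pointer by one stage and go to Step 1.

**Step 4.** If (3.4) fails for $W_\nu$, move the pointer to the start of the next phase and go to Step 1. Otherwise return $A_G$.

Every answer is correct. Until the pointer is exhausted, every answer is a strict cut, so the test point is not in $\Gamma$. Let

$$T_0=\frac k2\Big\lfloor\frac{n^2}{100}\Big\rfloor .$$

Call a phase *short* if the pointer leaves it after fewer than $T_0$ cuts have been returned in it.

**LEMMA 4.3.** *For any deterministic method, each phase is short with probability at most $1/40$.*

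*Proof.* We may assume that the method produces a next test point after any sequence of answers. Condition on the matrices $W_{\nu'}$ with $\nu'<\nu$. They determine the run up to the moment when the pointer enters phase $\nu$, and $W_\nu$ is independent of them.

Consider the *ideal run* of phase $\nu$, in which Step 4 returns $A_G$ without checking (3.4). Follow it until the phase ends or $\lceil T_0\rceil$ answers have been returned. Whenever the pointer is at stage $j$, the ideal run so far is a function of $\mathcal K_j$ and the labels. Given this information, the remaining sign vectors are uniform. By Theorem 3.3, each omitted check would fail with probability at most $m^{-10}$. There are at most $m^3$ checks. So the actual run agrees with the ideal one over this period, except with probability $m^{-7}$.

Call stage $j$ *lucky* if its label is among the first $\lfloor n^2/100\rfloor$ guesses made at that stage in the ideal run. Fix all the secrets except $\alpha_j$. Until $\alpha_j$ is guessed, the ideal run does not depend on it. The stage is therefore lucky with probability at most $1/100$. By Markov's inequality, the probability that $k/2$ or more stages are lucky is at most $1/50$.

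Each wrong guess produces one returned answer. Hence, if fewer than $k/2$ stages are lucky, the ideal run cannot leave the phase before returning $T_0$ answers. Finally, $1/50+m^{-7}\le1/40$. □

**THEOREM 4.4.** *For every $\gamma\in(0,1)$ there are constants $K$ and $m_0$ with the following property. Let $m\ge m_0$ and $0<\epsilon\le m^{-K}$, and consider any method, possibly randomized, with unlimited computing power. Then there are a set $\Gamma$ satisfying A1–A3 with $r=\epsilon^{1/K}$ and a geodesic separating oracle for $\Gamma$ such that, with probability at least $19/20$, none of the first*

$$m^{3-\gamma}\ln(1/\epsilon)$$

*test points lies in $\Gamma$. The oracle is deterministic, but its answers may depend on earlier test points. For a deterministic method, the conclusion holds with certainty, and the oracle can be taken to depend only on the current test point.*

*Proof.* Fix the random bits of the method. By Lemma 4.3 and Markov's inequality, fewer than $\ell/2$ phases are short, with probability at least $19/20$ over the matrices $W_\nu$. In that event, the first $\ell T_0/2$ calls are all answered by strict cuts. Moreover,

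$$\frac{\ell T_0}2\ge\frac1C\cdot\frac{m^3}{h^5}\cdot\frac{\ln(1/\epsilon)}{\ln m}\ge m^{3-\gamma}\ln(1/\epsilon),$$

because $h^5\le32m^{5\gamma/6}$. Averaging over the random bits, we find one choice of the $W_\nu$, and thus one set $\Gamma$, for which the method fails with probability at least $19/20$.

For a deterministic method this probability is $1$. When the oracle has no memory, repeating a test point gives no information, so we may assume that the method never does so. The recorded answers then form a function of the test point. We extend this function to all other points by arbitrary correct answers. □

An oracle that may return several cuts per call, as in [12], may also return only one. So the theorem covers the multiple-cut model as well. If a method submits $p$ test points per round, the bound on the number of rounds is divided by $p$.

We close by comparing the theorem with the volume argument behind the upper bounds. A *localization set* is a set of positive volume obtained by intersecting the ball $\{Y\mid\|Y-I/2\|_F\le r\}$, $r\le1/4$, with finitely many geodesic half-spaces.

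On this ball the Riemannian volume has density proportional to $(\det Y)^{-(m+1)/2}$, which varies by a factor of at most $3^{\bar m}$. Under A2 and A3, the volume of the ball is thus at most $\epsilon^{-\bar m}$ times that of $\Gamma$. Consequently, if each cut removes at least a fraction $\beta$ of the current localization set, the number of cuts is at most

$$\beta^{-1}\bar m\ln(1/\epsilon). \tag{4.3}$$

Rusciano [10, Theorem 2] proved that, for every absolutely continuous probability measure on a Hadamard manifold of dimension $d$, some point has the property that every half-space based there has mass at most $1-1/(d+1)$. Taking $\beta=1/(\bar m+1)$ in (4.3) gives the upper bound $O(m^4\ln(1/\epsilon))$. For linear cuts of a convex localization set and Lebesgue volume, Grünbaum's inequality [4] permits $\beta=1/e$. No constant is available for geodesic cuts.

**COROLLARY 4.5.** *Let $\gamma\in(0,1)$, $m\ge m_0(\gamma)$, and $0<r\le1/4$. There is a localization set $\Omega$ in the ball of radius $r$ about $I/2$ with the following property. Every $X\in\mathcal S^m_{++}$ is the base point of a geodesic half-space that contains more than the fraction $1-m^{\gamma-1}$ of the Riemannian volume of $\Omega$.*

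*Proof.* Otherwise, a method could always choose a test point at which every cut removes at least the fraction $m^{\gamma-1}$ of the current localization set. By (4.3), it would succeed within $1+m^{1-\gamma}\bar m\ln(1/\epsilon)$ calls. For $\epsilon\le\min\{r,1/m\}^K$, this contradicts Theorem 4.4. □
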